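# A MIN-MAX FORMULA FOR STABLE SETS IN PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Cunningham-Marsh theorem expresses the maximum weight of a matching as an integral minimum over nested families. We give a formula of this kind for the maximum weight of a stable set in an arbitrary plane graph. It has an additional outer maximum, over at most $2^{k/2}$ ways of giving signs to the $k$ odd faces. It follows that a maximum weighted stable set can be found by at most $2^{k/2}$ minimum cost flow computations. The same holds for planar integer programs with bounded variables and two coefficients $\pm1$ per constraint, and for planar Ising models with arbitrary external fields and $k$ frustrated faces. On a fixed surface these problems are solvable in $2^k$ times polynomial time. On orientable surfaces they are fixed-parameter tractable in $k$ and the genus.

KEY WORDS & PHRASES: *stable set, planar graph, total dual integrality, parameterized complexity.*

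## 1. INTRODUCTION

[Graphs are finite and undirected. They may have parallel edges, but only dual graphs may have loops. A *stable set* is a set of pairwise nonadjacent vertices. For $w\in\mathbb Z_+^V$, the largest weight of a stable set of $G=(V,E)$ is denoted by $\alpha_w(G)$.]

One form of the classical theorem of König and Egerváry reads as follows.

(1.1) *If $G$ is bipartite, then $\alpha_w(G)$ is the least number of vertices and edges, repetitions allowed, that together cover each vertex $v$ exactly $w(v)$ times.*

The companion statement for matchings extends to all graphs. CUNNINGHAM & MARSH [5] proved that Edmonds' inequalities for the matching polytope are totally dual integral, with optimal dual solutions supported on nested families. SCHRIJVER & SEYMOUR [18] derived this by uncrossing and rounding half-integral solutions. [A system is *totally dual integral* if, for each integral objective with a finite optimum, the dual linear program has an integral optimal solution. A family is *nested* if any two of its sets are disjoint or comparable.]

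For stable sets, where the incidence matrix is transposed, no such extension can be expected, since the problem is NP-hard even for planar graphs [9]. The most important positive result of this type for our purposes is the theorem of GERARDS [10] on graphs without an odd $K_4$, which includes the following case.

(1.2) *If $G$ is a plane graph with at most two odd faces, then $\alpha_w(G)$ is the least cost of covering each vertex $v$ at least $w(v)$ times by vertices, edges and odd circuits. Here vertices and edges cost $1$, and an odd circuit $C$ costs $\frac12(|C|-1)$.*

[A face is *odd* if its boundary has odd length, an edge with this face on both sides being counted twice. The number of odd faces is even.] With four odd faces (1.2) fails, as $K_4$ shows.

We shall see that it can be repaired for all plane graphs. A *signing* $\sigma$ assigns $+1$ to half of the odd faces, $-1$ to the other half, and $0$ to the even faces. For a circuit $C$, let $\sigma(C)$ be the sum of $\sigma$ over the faces inside $C$. For unit weights our formula is the following analogue of the Tutte-Berge formula.

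(1.3) *The maximum cardinality of a stable set in a plane graph $G=(V,E)$ equals*
$$\max_\sigma\ \min_{\mathcal P}\ \frac{|V|+i(\mathcal P)-\sum_{C\in\mathcal P}|\sigma(C)|}{2}.$$

[Here $\sigma$ ranges over the signings, and $\mathcal P$ over the partitions of $V$ into single vertices, edges and circuits. The number of single vertices in $\mathcal P$ is $i(\mathcal P)$, and the sum runs over the circuits of $\mathcal P$.] In $K_4$, for instance, every signing has a 4-circuit with $|\sigma(C)|=2$, and the formula gives $1$.

Theorem 3 is the weighted version, with nested circuits. Each inner minimum is a minimum cost flow problem. If there are $k$ odd faces, an explicit list of at most $2^{k/2}$ signings suffices for all weights. This has the following consequence.

(1.4) *In a plane graph with $k$ odd faces, a maximum weighted stable set can be found by at most $2^{k/2}$ minimum cost flow computations on networks of linear size. The stable set polytope has an extended formulation of size $O(2^{k/2}(|V|+|E|))$.*

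We know of no earlier polynomial algorithm even for $k=4$. The closest results concern graphs with few vertex-disjoint odd circuits. CONFORTI, FIORINI, HUYNH, JORET & WELTGE [4] solved the stable set problem for such graphs on a fixed surface, by reducing to embeddings in which all odd closed walks are one-sided. FIORINI, JORET, WELTGE & YUDITSKY [8] removed the surface hypothesis. These results do not give (1.4), because each of four odd faces may be surrounded by arbitrarily many disjoint odd circuits.

The proofs apply to all systems of inequalities $\pm x_v\pm x_{v'}\le b_e$, and hence to quadratic $0,1$-optimization. In section 4 we pass to other surfaces, with no condition on the parities of noncontractible circuits. There we obtain fixed-parameter tractability for orientable surfaces. For nonorientable surfaces the exponent of our running time depends on the genus.

Several ingredients are known.

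- For one fixed signing, the linear program is of the type that Gerards obtained from an orientation of the graph. For stable sets its total dual integrality is an instance of the coflow theorem of CAMERON & EDMONDS [3].
- The doubling of variables is that of HOCHBAUM, MEGIDDO, NAOR & TAMIR [12].
- Joining odd faces by dual paths goes back to the maximum cut algorithm of HADLOCK [11], and reading edge slacks in the dual graph is central in [4].
- Trying all choices of sources and sinks at exceptional faces is used for 3-colouring by DVOŘÁK & LIDICKÝ [7].

The new point is theorem 2: a short list of these linear programs, independent of the objective, captures every integral solution.

## 2. A LEMMA ON TOTAL UNIMODULARITY

For a vector $y$, we write $|y|$ for the vector of absolute values of its coordinates. Congruences are coordinatewise and modulo $2$. Lower bounds $\ell$ have entries in $\mathbb Z\cup\{-\infty\}$, and upper bounds $u$ have entries in $\mathbb Z\cup\{+\infty\}$. A dual variable belonging to an infinite bound is omitted.

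Let $P$ and $N$ be integral $m\times n$-matrices such that

$$\begin{pmatrix}P&N\\ N&P\\ I&I\end{pmatrix}\quad\text{is totally unimodular.}\tag{1}$$

Put $A=P+N$ and $B=P-N$, so that $A\equiv B$. Fix $b\in\mathbb Z^m$ and bounds $\ell,u$. For $\omega\in\mathbb Z^m$ define

$$Q(\omega)=\{x\in\mathbb R^n\mid \ell\le x\le u,\ \ |\omega-Bd|\le b-Ax\ \text{ for some } d\in\mathbb R^n\}.\tag{2}$$

Every point of $Q(\omega)$ satisfies $Ax\le b$. Moreover, $Q(\omega)$ does not change when a vector of the form $Bd$ is added to $\omega$.

**LEMMA.** *Let $\omega\equiv b$ and $w\in\mathbb Z^n$, and suppose that $\max\{wx\mid x\in Q(\omega)\}$ is finite. Then this maximum is attained by an integral $x$. Its value is*

$$\tfrac12(\lambda+\mu)b+\tfrac12(\lambda-\mu)\omega+z^+u-z^-\ell\tag{3}$$

*for some nonnegative integral vectors $\lambda,\mu,z^+,z^-$ with*

$$(\lambda-\mu)B=0,\qquad \tfrac12(\lambda+\mu)A+z^+-z^-=w.\tag{4}$$

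PROOF. Substitute $x=p+q$ and $d=p-q$. The conditions in (2) become

$$Pp+Nq\le\tfrac12(b+\omega),\qquad Np+Pq\le\tfrac12(b-\omega),\qquad \ell\le p+q\le u.\tag{5}$$

The right hand sides are integral because $\omega\equiv b$. By (1) and the theorem of HOFFMAN & KRUSKAL [13], the problem of maximizing $w(p+q)$ subject to (5) and its dual both have integral optimal solutions. The dual objective is (3). The dual equations are
$$\lambda P+\mu N+z^+-z^-=w=\lambda N+\mu P+z^+-z^-.$$
Their difference and their average give (4). □

## 3. MAXIMUM WEIGHTED STABLE SETS

Let $G=(V,E)$ have $n$ vertices and $m$ edges. A *system on $G$* is a system

$$\ell\le x\le u,\qquad Ax\le b,\tag{6}$$

where $b\in\mathbb Z^E$ and the row $A_e$ has an entry $+1$ or $-1$ at each end of $e$, and zeros elsewhere. Stable sets are the integral solutions when all nonzero entries of $A$ are $+1$, all $b_e=1$, and $0\le x\le1$.

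Orient $G$ arbitrarily. Let $B$ be the $E\times V$-matrix whose row $B_e$ has $+1$ at the head of $e$ and $-1$ at its tail. Put $P=\frac12(A+B)$ and $N=\frac12(A-B)$.

These matrices satisfy (1). Indeed, at each end $v$ of $e$ exactly one of $P_{e,v}$ and $-N_{e,v}$ is nonzero, and that one equals $B_{e,v}$. So after the last $n$ columns in (1) are negated, each row has one $+1$, one $-1$, and no other nonzero entries. Thus (5) consists of difference constraints on $p$ and $-q$, and we have:

(7) *If $\omega\equiv b$ and $\ell,u$ are finite, one minimum cost flow computation, on a network with $2n$ nodes and $2m+2n$ arcs, finds an integral optimal point of $Q(\omega)$ or shows that $Q(\omega)$ is empty.*

Such a computation takes strongly polynomial time [19].

For a circuit $C$ with a direction of traversal, let $\vec C\in\{0,\pm1\}^E$ be its signed incidence vector. Write
$$\omega(C)=\vec C\omega,\qquad b(C)=\sum_{e\in C}b_e,\qquad A_C=\tfrac12\sum_{e\in C}A_e.$$
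The vector $A_C$ is integral. For stable sets it is the incidence vector of the vertex set of $C$. Circuits in a plane graph are called *nested* if their interiors form a nested family.

If $G$ is plane, let $H$ be its dual graph, which is connected. Let $K$ be the matrix whose row for a face $F$ is the signed boundary of $F$, traversed with $F$ on the left. Then $K$ is the incidence matrix of an orientation of $H$, loops giving zero columns. We have $KB=0$, and

(8) *for each circuit $C$, the vector $\vec C$ is, up to sign, the sum of the rows of $K$ belonging to the faces inside $C$.*

We begin by describing $Q(\omega)$ in the original variables.

**THEOREM 1.** *For a system on any graph $G$, and $\omega\equiv b$, the polyhedron $Q(\omega)$ is determined by*

$$\ell\le x\le u,\qquad Ax\le b,\qquad A_Cx\le\tfrac12\bigl(b(C)-|\omega(C)|\bigr)\quad(C\text{ a circuit}).\tag{9}$$

*This system is totally dual integral. If $G$ is plane, the integral optimal dual solution can be chosen so that the circuits it uses are nested.*

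PROOF. Let $s=b-Ax$. The condition $|\omega-Bd|\le s$ asks for a potential $d$ in the digraph in which each edge $e$ has length $s_e+\omega_e$ forwards and $s_e-\omega_e$ backwards. Such a potential exists if and only if no directed circuit has negative length. This means that $s\ge0$ and that $\sum_{e\in C}s_e\ge|\omega(C)|$ for each circuit $C$ of $G$. Hence (9) determines $Q(\omega)$.

Let $w$ be integral with a finite maximum over $Q(\omega)$, and take $\lambda,\mu,z^+,z^-$ from the lemma. Put $\varphi=\lambda-\mu$, and let $y$ be the coordinatewise minimum of $\lambda$ and $\mu$. Then $\lambda+\mu=2y+|\varphi|$. By (4), $\varphi$ is an integral circulation, so it has a decomposition

$$\varphi=\vec C_1+\dots+\vec C_t\quad\text{without cancellation in any coordinate.}\tag{10}$$

The second equation of (4) now reads
$$yA+\sum_iA_{C_i}+z^+-z^-=w.$$
So we have an integral dual solution for (9). Its cost is
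$$yb+\sum_i\tfrac12\bigl(b(C_i)-|\omega(C_i)|\bigr)+z^+u-z^-\ell.$$
Expression (3) is the same sum with $+\omega(C_i)$ in place of $-|\omega(C_i)|$. Hence the cost is at most the primal maximum, and the solution is optimal.

Now let $G$ be plane. It remains to choose (10) with nested circuits. By (8) and (10), $\varphi=\pi K$ for an integral function $\pi$ on the faces. For each integer $j$ with $\min\pi<j\le\max\pi$, take each component $X$ of the subgraph of $H$ induced by $\{F\mid\pi(F)\ge j\}$. For each such $X$, take each component $L$ of $H-X$.

Both $L$ and its complement are connected in $H$, so the edges between them form a circuit of $G$. Write $\chi^L$ for the incidence vector of $L$. Since the rows of $K$ sum to zero, the vectors $-\chi^LK$, over all triples $(j,X,L)$, sum to $\varphi$. There is no cancellation, since $\pi$ is larger on the $X$-side of each edge involved.

Consider two triples $(j,X,L)$ and $(j',X',L')$ with $j\le j'$. The connected set $X'$ is contained in $X$ or disjoint from $X$. In both cases it lies entirely in $L$ or entirely in the complement of $L$. The other of these two sets is connected and avoids $X'$, so it is contained in $L'$ or disjoint from $L'$. Thus one side of the first circuit is disjoint from one side of the second. Since neither interior contains the unbounded face, the interiors are disjoint or comparable. □

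For the rest of this section $G$ is plane. Given a system on $G$, call a face $F$ *odd* if the sum of $b$ along its boundary is odd, that is, if $(Kb)_F$ is odd. For stable sets this agrees with the earlier definition. Since the rows of $K$ sum to zero, the number $k$ of odd faces is even. Signings and $\sigma(C)$ are defined as in section 1.

For a signing $\sigma$, let $P_\sigma$ be the polyhedron determined by

$$\ell\le x\le u,\qquad Ax\le b,\qquad A_Cx\le\tfrac12\bigl(b(C)-|\sigma(C)|\bigr)\quad(C\text{ a circuit}).\tag{11}$$

This is an instance of (9). To see this, note that $\frac12(\sigma-Kb)$ is integral and has coordinate sum zero. By routing along a spanning tree of $H$ we find an integral $\xi$ with $K\xi=\frac12(\sigma-Kb)$. Then $\omega_\sigma=b+2\xi$ satisfies

$$\omega_\sigma\equiv b,\qquad K\omega_\sigma=\sigma.\tag{12}$$

By (8), $|\omega_\sigma(C)|=|\sigma(C)|$ for each circuit $C$, and so $P_\sigma=Q(\omega_\sigma)$.

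An inequality in (11) with $|\sigma(C)|\ge2$ may cut off integral solutions of (6). We show that no solution is lost for all signings at once. Number the odd faces $F_1,\dots,F_k$ in any fixed way. Call a signing *paired* if $\sigma(F_{2i})=-\sigma(F_{2i-1})$ for all $i$. There are $2^{k/2}$ paired signings.

**THEOREM 2.** *For a system on a plane graph, an integral vector satisfies* (6) *if and only if it belongs to $P_\sigma$ for some paired signing $\sigma$.*

PROOF. Sufficiency is clear. Let $x$ be an integral solution of (6), let $s=b-Ax$, and let $J$ be the set of edges $e$ for which $s_e$ is odd. Since $A\equiv B$ and $KB=0$, we have

$$Ks\equiv Kb.\tag{13}$$

So, as an edge set of $H$, the set $J$ has odd degree exactly at $F_1,\dots,F_k$.

Add the new edges $F_1F_2,\ F_3F_4,\dots,F_{k-1}F_k$ to $J$. They need not be drawn in the plane. All degrees are now even, so the edges can be oriented with indegree equal to outdegree at every vertex.

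For $e\in J$, put $\eta_e=1$ if this orientation of $e$ agrees with the one represented by $K$, and $\eta_e=-1$ otherwise. Put $\eta_e=0$ for $e\notin J$. The imbalance $K\eta$ is exactly compensated by the new edges, so $\sigma=K\eta$ is a paired signing.

Since $s\ge0$, and $s$ is odd on $J$, we have $|\eta|\le s$. By (8), each circuit $C$ therefore satisfies
$$b(C)-2A_Cx=\sum_{e\in C}s_e\ \ge\ |\eta(C)|=|\sigma(C)|.$$
Hence $x\in P_\sigma$. □

Define a *$w$-cover* to be a family of vertices, edges and circuits, repetitions allowed, in which each vertex $v$ occurs exactly $w(v)$ times. Its *$\sigma$-cost* is the number of its vertices and edges, plus $\frac12(|C|-|\sigma(C)|)$ for each of its circuits $C$. It is *nested* if its circuits are.

**THEOREM 3.** *For each plane graph $G=(V,E)$ and each $w\in\mathbb Z_+^V$,*

$$\alpha_w(G)=\max_\sigma\ \min\{\sigma\text{-cost of }\mathcal C\mid\mathcal C\text{ a }w\text{-cover}\}.\tag{14}$$

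*The maximum may be taken over all signings or over the paired signings only. Each minimum is attained by a nested $w$-cover.*

PROOF. Take the system with $x_v\le1$ for $v\in V$ and $x_v+x_{v'}\le1$ for $vv'\in E$, and no lower bounds. Replacing the negative coordinates of an integral solution by $0$ gives a stable set and does not decrease $wx$. So the integral optimum is $\alpha_w(G)$.

Each $P_\sigma$ is nonempty, as it contains all sufficiently negative constant vectors, and $wx$ is bounded above on it. By the lemma, its maximum is attained by an integral vector, so it is at most $\alpha_w(G)$. By theorem 2, equality holds for some paired signing.

Finally, the integral dual solutions for (11) are exactly the $w$-covers, and their dual objective value is the $\sigma$-cost. Now apply theorem 1. □

Taking all weights equal to $1$ gives (1.3). If $k\le2$, then $|\sigma(C)|$ is $1$ for odd circuits and $0$ for even ones. An even circuit can be replaced by half of its edges, and we recover (1.1) and (1.2).

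**COROLLARY 1.** *Let a system with finite bounds be given on a plane graph, with $k$ odd faces. A linear function can be optimized over its integral solutions by at most $2^{k/2}$ minimum cost flow computations, on networks with $2n$ nodes and $2m+2n$ arcs. The convex hull of the integral solutions has an extended formulation of size $O(2^{k/2}(m+n))$.*

PROOF. The first statement follows from theorem 2, (12) and (7). By theorem 2 and the lemma, the convex hull in question is the convex hull of the polytopes $P_\sigma$ with $\sigma$ paired. Each of these has the extended formulation (5), of size $O(m+n)$. By the theorem of BALAS [1], the convex hull of a union of polytopes has a formulation whose size is linear in the total size of the given formulations. □

This includes (1.4). Since $P_\sigma=P_{-\sigma}$, half of the paired signings suffice when $k>0$. Thus four odd faces require only two flow computations.

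Next consider the problem

$$\min\Bigl\{\sum_{v\in V}h_vx_v+\sum_{e=vv'\in E}c_ex_vx_{v'}\ \Bigm|\ x\in\{0,1\}^V\Bigr\},\tag{15}$$

with integral $h_v$ and nonzero integral $c_e$. This is the ground state problem for an Ising model with arbitrary external fields. A face is *frustrated* if its boundary contains an odd number of edges with $c_e>0$, counted with multiplicity. The problem is a minimum cut problem if all $c_e$ are negative [17]. For planar graphs it is a matching problem in the absence of external fields, and NP-hard in their presence [2].

**COROLLARY 2.** *If $G$ is plane with $k$ frustrated faces, then* (15) *can be solved by at most $2^{k/2}$ minimum cost flow computations on networks of linear size.*

PROOF. Subdivide each edge $e=vv'$ by a new vertex carrying a variable $z_e\in\{0,1\}$.

- If $c_e<0$, impose $z_e-x_v\le0$ and $z_e-x_{v'}\le0$, and replace the term $c_ex_vx_{v'}$ by $c_ez_e$.
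- If $c_e>0$, impose $z_e-x_v\le0$ and $z_e+x_{v'}\le1$, and replace the term by $c_e(x_v-z_e)$.

In both cases, minimizing over $z_e$ returns $c_ex_vx_{v'}$. The two right hand sides have odd sum exactly when $c_e>0$. So the odd faces of the new system are the frustrated faces, and corollary 1 applies. □

The list of signings in (14) cannot be made much shorter.

(16) *For each even $k\ge4$ there is a plane graph with $k$ odd faces such that any set of signings for which* (14) *holds for all $w$ has at least $2^{k/2}/(k+1)$ members.*

To construct it, choose $k$ points in the plane. For each partition of these points into pairs, draw $k/2$ disjoint simple closed polygons, each enclosing one pair and none of the other points. Draw also a small triangle around each point. In general position these curves form a plane graph in which the $k$ points lie in distinct faces.

As the dual graph is connected, it has an edge set $R$ whose vertices of odd degree are exactly these $k$ faces. Replace each edge in $R$ by a path of length $3$, and each other edge by a path of length $2$. The $k$ faces are now the odd faces.

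The polygons belonging to one partition have become induced even circuits with no edges between them. Let $w$ be the incidence vector of their vertices. Then $\alpha_w(G)$ is half their total length. They form a $w$-cover, whose $\sigma$-cost is less than $\alpha_w(G)$ unless $\sigma$ has opposite signs on every pair.

One signing has this property for $(k/2)!$ of the $k!/(2^{k/2}(k/2)!)$ partitions. Hence at least $2^{-k/2}\binom{k}{k/2}\ge2^{k/2}/(k+1)$ signings are needed. This proves (16).

## 4. GRAPHS ON SURFACES

Let $G$ be cellularly embedded, with $f$ faces, in a closed connected surface of Euler genus $g$. [Thus each face is an open disc, and $n-m+f=2-g$.] Given a system on $G$, a face is again *odd* if the sum of $b$ along its boundary walk is odd.

**THEOREM 4.** *Let a system with finite bounds be given on such a graph, with $k$ odd faces.*

(i) *One can list at most $2^k\bigl((2f+1)(2n+1)\bigr)^g$ vectors $\omega\equiv b$ such that each integral solution lies in one of the polytopes $Q(\omega)$. Consequently a linear function can be optimized over the integral solutions in time $2^k(m+n)^{O(g)}$ times a polynomial in the input size.*

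(ii) *If the surface is orientable, the optimization can be done in time $2^{k/2}\gamma(g)$ times a polynomial in the input size, where $\gamma$ depends only on $g$ and the polynomial is independent of $g$ and $k$.*

PROOF. Choose an orientation of each face, and let $K$ be the matrix of signed boundary walks. Again $KB=0$, and the dual graph $H$ is connected.

If $\pi K=0$, the value of $\pi$ on one face determines its value on each adjacent face. So $K$ has rank at least $f-1$. Its rows lie in the space of circulations, which has dimension $m-n+1=f-1+g$. Hence we can choose circuits $D_1,\dots,D_r$, with $r\le g$, whose signed incidence vectors together with the rows of $K$ span this space. It follows that

(17) *the values $K\omega$ and $\omega(D_1),\dots,\omega(D_r)$ determine $\omega$ up to a vector $Bd$, and so they determine $Q(\omega)$.*

Let $x$ be an integral solution, let $s=b-Ax$, and let $J$ be the set of edges with $s_e$ odd. By (13), which holds as before, $J$ has odd degree in $H$ exactly at the odd faces. Suppose that $\eta$ is $\pm1$ on $J$ and $0$ elsewhere, and put $\omega=\eta+Bx$. Taking $d=x$ in (2), we see that

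$$\omega\equiv b,\qquad x\in Q(\omega),\qquad K\omega=K\eta,\qquad|\omega(D_i)|=|\eta(D_i)|\le n.\tag{18}$$

So it remains to choose the signs of $\eta$ in such a way that there are few possibilities for $K\eta$.

(i) Consider the components of the subgraph of $H$ formed by $J$. A component with $2j>0$ vertices of odd degree can be partitioned into $j$ trails whose ends are these $2j$ vertices. Each other component is traversed by one closed trail.

Giving $\eta_e$ a sign means orienting the edge $e$ of $G$, that is, choosing a direction transverse to its dual edge. Along each trail, choose such a direction at the first edge and carry it along continuously. At each passage through a face, the contributions of the two consecutive edges to $K\eta$ then cancel.

An open trail thus contributes $\pm1$ at each of its ends, and nothing elsewhere. A closed trail contributes nothing if the transverse direction returns unchanged. Otherwise it is one-sided, and contributes $\pm2$ at its initial face.

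A one-sided closed trail contains a one-sided circuit of $H$. Circuits in different components are disjoint, and the surface contains at most $g$ pairwise disjoint one-sided simple closed curves (see [16]). Hence $K\eta$ is $\pm1$ on the odd faces, $\pm2$ on at most $g$ even faces, and $0$ elsewhere. This leaves at most $2^k(2f+1)^g$ possibilities for $K\omega$. By (18) there are at most $(2n+1)^g$ possibilities for the values $\omega(D_i)$.

To produce the list, fix a spanning tree $T$ of $G$. Any $\omega\equiv b$ can be made equal to $b$ on $T$ by adding $2Bd$ with $d$ integral. For each possibility for the data in (17), solve the linear equations that prescribe these data and require $\omega=b$ on $T$. There is at most one solution. Keep it if it is integral and congruent to $b$. By (18), each integral solution lies in $Q(\omega)$ for one of the vectors kept. Now apply (7) to each of them.

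(ii) Orient the faces consistently. Then $K$ is the incidence matrix of an orientation of $H$, and has rank $f-1$. The Euler orientation in the proof of theorem 2 gives an $\eta$ for which $K\eta$ is a paired signing $\sigma$. Also, a vector $\omega_\sigma$ satisfying (12) can be found as before.

The vectors $\omega\equiv b$ with $K\omega=\sigma$ are the vectors $\omega_\sigma+2\xi$ with $\xi$ integral and $K\xi=0$. By adding an integral vector $Bd$ to $\xi$, we may assume that $\xi$ vanishes on $T$. These vectors $\xi$ form a lattice of rank $m-(f-1)-(n-1)=g$. A basis $\xi_1,\dots,\xi_g$ of it can be computed in polynomial time, using the Hermite normal form.

For each paired $\sigma$, maximize the given objective $wx$ subject to

$$\ell\le x\le u,\qquad\Bigl|\omega_\sigma+2\sum_{i=1}^gt_i\xi_i-Bd\Bigr|\le b-Ax,\qquad x,d\in\mathbb R^V,\quad t\in\mathbb Z^g.\tag{19}$$

By (18), each integral solution of (6) is feasible in one of these problems. Conversely, for fixed $t$ the lemma shows that the maximum, if the problem is feasible, is attained by an integral solution of (6). So the best of the $2^{k/2}$ values is the required optimum, and (7) recovers an integral optimal $x$ from an optimal $t$.

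Finally, (19) is a mixed integer linear program with $g$ integer variables. Such a program can be solved in time $\gamma(g)$ times a polynomial in its size (LENSTRA [15], KANNAN [14]; see also [6]). □

Both parts apply to maximum weighted stable sets. By the subdivision used for corollary 2, they also apply to problem (15), with $k$ the number of frustrated faces. In particular, a maximum weighted stable set can be found in polynomial time in every graph given with a cellular embedding in a fixed surface having $O(\log n)$ odd faces.
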